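# The attainable delays in sequential multi-sensor change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ independent sensors with known pre-change laws, monitored for a simultaneous change. The post-change law lies in an arbitrary set $\Theta$, which may describe sparsity, a spatial profile or any other structure. Each sensor is normal with a change in mean, Poisson with log rate ratio bounded by $\lambda\ge1$, or general with log likelihood ratio bounded by $\lambda$. We determine which delays can be attained simultaneously by one stopping rule with average run length $\gamma$. Target delays $d(\theta)$ are attainable if and only if, for every $m$, each mixture of the laws with $d(\theta)\le m$ provides Kullback–Leibler information at least $\log(\gamma/m)$ in $m$ observations. This holds up to two observations and a relative error $O(\sqrt{\lambda/b})$, where $b$ is the logarithm of the ratio of $\gamma$ to the delay and $b/\lambda$ exceeds an absolute constant. The constants depend on neither $N$ nor $\Theta$. It follows that one formula gives the minimax delay for every $\Theta$, and that suitably averaged mixture procedures form an asymptotically complete class. The order $b^{-1/2}$ is sharp, and the formula can fail unless $\lambda=o(b)$. The main tool is a reverse hypercontractive inequality for averages over subsamples. As an application we evaluate the cost of a misspecified signal profile.

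## 1. Introduction

For a single sequence of observations, the best possible delay in detecting a change has long been known. Suppose the average run length (ARL) to a false alarm must be at least $\gamma$. To first order, the smallest expected detection delay (EDD) is $\log\gamma$ divided by the Kullback–Leibler information in one observation, and the CUSUM rule of Page [17] attains it (Lorden [15]).

With $N$ parallel streams of data this formula can be far from the truth, because one must pay for not knowing which sensors are affected and how. Xie and Siegmund [23] proposed a mixture procedure for *unstructured* problems, where an unknown subset of the sensors is affected. They compared it with a procedure for *structured* problems, where the signal follows a spatial profile [20]. Since no rule is best for all values of the unknown parameters, their comparisons were numerical. They closed by asking how much is lost when the hypothesized structure is wrong. Behind both issues lies one question: which combinations of delays, across all the changes that might occur, can a single stopping rule achieve?

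Earlier answers either hold the model fixed or treat a particular structure. For a fixed model and $\gamma\to\infty$ there are the information bounds of Lai [13], the second-order multi-sensor theory of Fellouris and Sokolov [8] and the general pointwise rates of Ramdas [19]. Exact minimax rules are known when the class has a least favorable member [22]. For growing $N$, Chan [4] found the optimal delay for sparse normal shifts of a common size, when the sparsity and $\log\gamma$ are suitable powers of $N$. Related results appear in [9], and sparsity-adaptive delay bounds in [5]. For arbitrary sets of normal shifts, Abdalla, Paouris and Vershynin [1] give geometric bounds in the fixed sample problem.

In this paper we answer the question to first order for an arbitrary set of changes, uniformly in the number of sensors. We assume independent sensors, each of which is normal, or Poisson with log rate ratio bounded by $\lambda$, or has log likelihood ratio bounded by $\lambda$. Let $J(m)$ be the least information that a mixture of the possible post-change laws provides in $m$ observations. Put

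$$m^*=\min\{m: J(m)\ge\log(\gamma/m)\},\qquad b=\log(\gamma/m^*).$$

A special case of our result is that the minimax EDD $D^*$ satisfies

$$|D^*-m^*|\le 2+C\,m^*\sqrt{\lambda/b}\qquad\text{whenever } b\ge C_0\lambda, \tag{1.1}$$

with absolute constants $C$ and $C_0$. More generally, we characterize all attainable delay functions to this accuracy. We also show that every stopping rule is nearly dominated by a mixture procedure, simultaneously at all changes that it detects well before time $\gamma$.

The difficulty is that a log mixture likelihood ratio is not a random walk. Standard concentration inequalities bound its fluctuations in terms of the total energy of the signal, and these bounds can greatly exceed $b$. We show instead that a small fraction of additional observations, used by averaging over subsamples, compensates for the fluctuations in any dimension.

Several ingredients are borrowed. Reverse hypercontractivity is due to Borell [2] and was developed by Mossel, Oleszkiewicz and Sen [16]. Its use for converse theorems is due to Liu, van Handel and Verdú [14]. Information projections [6, 21] are the basis of the growth-optimal statistics of [10]. The passage from stopping rules to tests and the use of a sparse set of windows follow Lai [12, 13].

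Section 2 formulates the problem and Section 3 defines the procedures. Section 4 contains the main theorems, their proofs and two examples concerning accuracy. Sections 5 and 6 evaluate the delay in unstructured and structured problems, and Section 7 is a brief discussion.

## 2. Assumptions and formulation

Sensor $n$ produces observations $y_{n,t}$, for $n=1,\dots,N$ and $t=1,2,\dots$. All observations are independent. Each sensor follows a known law for $t\le\kappa$ and a possibly different law for $t>\kappa$. Fix $\lambda\ge1$. Each sensor is of one of the following types, and a network may contain all three.

- **Normal.** The law is $N(0,1)$ before the change and $N(\mu_n,1)$ after it. The size of $\mu_n$ is unrestricted.
- **Poisson.** The mean is $\nu_n>0$ before the change and lies in $[e^{-\lambda}\nu_n,e^{\lambda}\nu_n]$ after it.
- **General.** The sample space and the pre-change law are arbitrary. The post-change law has a density $f_n$ with respect to the pre-change law, and $|\log f_n|\le\lambda$.

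If all sensors are normal we take $\lambda=1$. A *change* $\theta$ is a list of the $N$ post-change laws, and $\Theta$ is any nonempty set of changes. We write $\mathbb E^\infty$ for expectation when there is no change, $\mathbb E^\kappa_\theta$ when the change $\theta$ occurs at $\kappa$, and $\mathbb E_\theta=\mathbb E^0_\theta$.

A stopping rule $T\ge1$ may be randomized. Its ARL is $\mathbb E^\infty T$. Its delays in the senses of Pollak [18] and Lorden [15] are

$$D(T,\theta)=\sup_\kappa \mathbb E^\kappa_\theta\{T-\kappa\mid T>\kappa\},\qquad 
\bar D(T,\theta)=\sup_\kappa\operatorname{ess\,sup}\mathbb E^\kappa_\theta\{(T-\kappa)^+\mid\mathcal F_\kappa\},$$

where $\mathcal F_\kappa$ is the history up to $\kappa$. Since $D\le\bar D$, we prove lower bounds for $D$ and upper bounds for $\bar D$.

For a finitely supported prior $\pi$, let $L_{\pi,m}$ be the $\pi$-mixture of the likelihood ratios of $m$ observation vectors. Define

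$$K_m(\pi)=\mathbb E^\infty\{L_{\pi,m}\log L_{\pi,m}\},\qquad J_\Theta(m)=\inf_{\pi\text{ on }\Theta}K_m(\pi),$$

with $J_\emptyset=\infty$.

**Definition.** A function $d:\Theta\to\{1,2,\dots,\infty\}$ is *feasible* if

$$J_{\{\theta:\,d(\theta)\le m\}}(m)\ge\log(\gamma/m)\qquad\text{for every integer }m\ge1. \tag{2.1}$$

We need three standard facts.

**Lemma 2.1.**

(i) $K_m(\pi)/m$ and $J_\Theta(m)/m$ are nondecreasing in $m$.

(ii) If $F\ge0$ is a function of $m$ observation vectors and $\mathbb E^\infty F\le1$, then $K_m(\pi)\ge\sum_\theta\pi(\theta)\mathbb E_\theta\log F$. In particular $J_\Theta(m)\ge\inf_{\theta\in\Theta}\mathbb E_\theta\log F$.

(iii) There is a function $L_{\Theta,m}$, a pointwise lower limit of mixture likelihood ratios, such that $\mathbb E^\infty L_{\Theta,m}=1$ and $\mathbb E_\theta\log L_{\Theta,m}\ge J_\Theta(m)$ for all $\theta\in\Theta$.

*Proof.* The increment $K_{m+1}-K_m$ is the expected divergence of the predictive law of the next vector from the pre-change law. By exchangeability and convexity of divergence, it is nondecreasing in $m$. Since $K_0=0$, (i) follows. Part (ii) is the variational inequality for divergence.

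For (iii) we use the information projection theorem [6, 21]. If $\mathcal C$ is a convex set of laws and $J=\inf_{P\in\mathcal C}\mathrm{KL}(P\|Q)<\infty$, there is a law $P^*$ such that

$$\mathrm{KL}(P\|Q)\ge \mathrm{KL}(P\|P^*)+J\qquad\text{for all }P\in\mathcal C.$$

Take $\mathcal C$ to be the finite mixtures and $Q$ the pre-change law. By Pinsker's inequality, a minimizing sequence of likelihood ratios converges to $dP^*/dQ$ in $L^1$. Let $L_{\Theta,m}$ be the lower limit of an almost surely convergent subsequence. The displayed inequality, for the law corresponding to $\theta$, gives (iii). ∎

By (iii) and the variational inequality, $J_\Theta$ is unchanged if priors with infinite support are allowed.

## 3. Detection procedures

The *summary* of a block of observations at one sensor is their sum if the sensor is normal or Poisson, and the unordered sample otherwise. Let $F$ be a function of the summaries of the first $m$ observation vectors. For $w\ge m$ put

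$$A_wF=\mathbb E\{F\mid\text{the summaries of the first }w\text{ vectors}\}.$$

By sufficiency, this operation is the same under $\mathbb P^\infty$ and under every $\mathbb P_\theta$. At a general sensor it averages over all subsamples of size $m$, separately for each sensor. If all sensors are normal, $A_wL_{\pi,m}$ is an ordinary mixture likelihood ratio for $w$ vectors, with each mean $\mu$ in the prior replaced by $(m/w)\mu$.

Now let $d$ be feasible. For $j=1,2,\dots$ put

$$b_j=\sqrt j,\qquad u_j=\gamma e^{-b_j},\qquad \Theta_j=\{\theta:d(\theta)\le u_j\}.$$

We use only the finitely many $j$ for which $\Theta_j$ is nonempty. Define a threshold, a window size and a spacing by

$$a_j=b_j+\log(10b_j^5),\qquad m_j=\Big\lceil \frac{u_j}{b_j}\big(a_j+\sqrt{\lambda b_j}\big)\Big\rceil,\qquad h_j=\Big\lceil\frac{u_j}{b_j}\Big\rceil .$$

Let $L_j=L_{\Theta_j,m_j}$. Let $Z_j(k,t)$ be $\log A_{t-k}L_j$, computed from the observations at times $k+1,\dots,t$. The *mixture procedure* for $d$ is

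$$T_d=\inf\{t: Z_j(k,t)\ge a_j\text{ for some }j\text{ and }k\in\{0,h_j,2h_j,\dots\}\text{ with }m_j\le t-k\le2m_j\}. \tag{3.1}$$

Feasibility gives $J_{\Theta_j}(\lfloor u_j\rfloor)\ge b_j$. Hence, by Lemma 2.1,

$$\mathbb E_\theta\log L_j\ge \frac{m_j}{u_j}\,b_j\ge a_j+\sqrt{\lambda b_j}\qquad(\theta\in\Theta_j). \tag{3.2}$$

## 4. Properties of the detection procedures

For $1\le x<\gamma$ write

$$b(x)=\log(\gamma/x),\qquad \varepsilon(x)=\sqrt{\lambda/b(x)}.$$

All constants $C,C_0,C_1,\dots$ are absolute, and $C$ may change from line to line. The first two theorems show that feasibility is sufficient and necessary.

**Theorem 1.** *If $d$ is feasible, then $\mathbb E^\infty T_d\ge\gamma$. For every $\theta$ with $b(d(\theta))\ge\lambda$,*

$$\bar D(T_d,\theta)\le d(\theta)\{1+C\varepsilon(d(\theta))\}+2.$$

**Theorem 2.** *Let $T$ be any stopping rule with $\mathbb E^\infty T\ge\gamma$, and put $D_\theta=D(T,\theta)$. There is a feasible $d$ such that, for every $\theta$ with $b(D_\theta)\ge C_0\lambda$,*

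$$d(\theta)\le D_\theta\{1+C\varepsilon(D_\theta)\}+2.$$

**Theorem 3.** (i) *Let $m^*=\min\{m\ge1:J_\Theta(m)\ge\log(\gamma/m)\}$, and suppose $b(m^*)\ge C_0\lambda$. Then*

$$D^*=\inf_{T:\,\mathbb E^\infty T\ge\gamma}\ \sup_{\theta\in\Theta}D(T,\theta)$$

*satisfies $|D^*-m^*|\le2+C\varepsilon(m^*)m^*$. The same holds with $\bar D$ in place of $D$.*

(ii) *For every rule $T$ with ARL at least $\gamma$ there is a mixture procedure $T_d$ with ARL at least $\gamma$ such that*

$$\bar D(T_d,\theta)\le D_\theta\{1+C\varepsilon(D_\theta)\}+4$$

*simultaneously for all $\theta$ with $b(D_\theta)\ge C_0\lambda$.*

*Proof of Theorem 3.* The constant function $d\equiv m^*$ is feasible, so Theorem 1 gives the upper bound in (i). For the lower bound it suffices to consider a rule with $D'=\sup_\theta D_\theta\le m^*$. Theorem 2 provides a feasible $d$ bounded by $D'+C\varepsilon(m^*)m^*+2$. Taking $m=\max d$ in (2.1) shows that $m^*\le\max d$.

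For (ii), apply Theorem 1 to the function $d$ of Theorem 2. If $C_0$ is large, then $d(\theta)\le4D_\theta$ and $b(d(\theta))\ge b(D_\theta)/2\ge\lambda$. The two bounds combine to give the assertion. ∎

### 4.1. An inequality for averages over subsamples

Call a function $F\ge0$ of the summaries *regular* if it is multiplied by at most $e^{2\lambda}$ when one observation at a general sensor is replaced, or when the total at a Poisson sensor changes by one. Nothing is required at normal sensors. Mixture likelihood ratios are regular, and so are their pointwise lower limits.

Write $\|F\|_q=(\mathbb E F^q)^{1/q}$ for $q\ne0$, and $\|F\|_0=\exp(\mathbb E\log F)$. This quantity is nondecreasing in $q$.

**Lemma 4.1.** *Let $F$ be a regular function of $m\ge1$ observation vectors, let $w>m$, and put $s=(w-m)/(240\lambda w)$. Under every $\mathbb P_\theta$,*

$$\|A_wF\|_{-s}\ge\|F\|_s. \tag{4.1}$$

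Thus the upper tail of $F$ controls the lower tail of $A_wF$, with an exponent that does not involve $N$.

*Proof.* **One general sensor.** We add one observation at a time. Put $\ell=2\lambda$. Let $Y_1,\dots,Y_{u+1}$ be independent with any common law. Let $F$ be a finite, positive, symmetric function of $u$ arguments whose logarithm changes by at most $\ell$ when one argument is replaced. (The other regular functions, $F\equiv0$ and $F\equiv\infty$, are trivial.)

Let $F_i$ be the value of $F$ with $Y_i$ omitted, let $\bar F$ be the average of the $F_i$, and put $z_i=\log(F_i/\bar F)$. Then $|z_i|\le\ell$, and $\bar F$ is again regular. We claim that

$$\|\bar F\|_q\ge\|F\|_{q+\delta}\qquad\text{for } |q|\le\frac1{2\ell},\quad 0\le\delta\le\frac1{60u\ell}. \tag{4.2}$$

By continuity we may assume $q\ne0$. We compare both sides with $\|F\|_q$, using a tilted form of the jackknife variance of Efron and Stein [7],

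$$V(q)=\mathbb E\{(z_1-z_2)^2F_1^q\}/\mathbb EF^q .$$

Write $\operatorname{Ent}X=\mathbb E X\log X-\mathbb EX\log\mathbb EX$. Entropy is subadditive: for a function of independent variables, it is at most the sum of the expected entropies in each variable separately ([3], Chapter 4). Also, if $X'$ is an independent copy of $X$, then

$$\operatorname{Ent}X\le\tfrac12\mathbb E(X-X')(\log X-\log X')\le\tfrac12\mathbb E\{X(\log X-\log X')^2\}.$$

The first inequality is Jensen's, and the second bounds the logarithmic mean by the arithmetic mean. The pair $(F_1,F_2)$ arises by resampling one argument of $F$. Therefore

$$\frac{d}{dq}\log\|F\|_q=\frac{\operatorname{Ent}(F^q)}{q^2\,\mathbb EF^q}\le\frac u2V(q).$$

The oscillation of $\log F$ is at most $u\ell$, so $V(q')\le e^{1/60}V(q)$ for $q\le q'\le q+\delta$. Integration gives

$$\log\|F\|_{q+\delta}-\log\|F\|_q\le\frac{e^{1/60}}{120\ell}V(q)\le\frac{V(q)}{110\ell}. \tag{4.3}$$

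Next let $\chi(z)=\int_0^z(e^v-e^{qv})\,dv$. For $|v|\le\ell$ the integrand has the sign of $v$, and its absolute value is at least

$$e^{-1/2}(1-e^{-|v|/2})\ge e^{-1/2}|v|/(3\ell).$$

Hence $\chi(z_i)\ge e^{-1/2}z_i^2/(6\ell)$. The average of the $e^{z_i}$ is one, and $F_1^q\le e^{1/2}\bar F^q$. By exchangeability,

$$\frac{\mathbb E\bar F^q-\mathbb EF^q}{q}=\mathbb E\{\bar F^q\chi(z_1)\}\ge\frac{\mathbb E\{\bar F^qz_1^2\}}{6e^{1/2}\ell}\ge\frac{\mathbb E\{F_1^q(z_1-z_2)^2\}}{24e\ell}.$$

The ratio $R=\mathbb E\bar F^q/\mathbb EF^q$ is at most $e^{1/2}$, so $|\log R|\ge e^{-1/2}|R-1|$. It follows that

$$\log\|\bar F\|_q-\log\|F\|_q=\frac{\log R}{q}\ge\frac{V(q)}{24e^{3/2}\ell}\ge\frac{V(q)}{110\ell}. \tag{4.4}$$

Together, (4.3) and (4.4) prove (4.2).

Apply (4.2) for $u=m,\dots,w-1$ with $\delta=1/(60w\ell)$. The successive averages compose to $A_w$, and the exponent falls from $s$ to $s-(w-m)\delta=-s$. This proves (4.1) for one general sensor.

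**One normal sensor.** Borell's inequality [2] states that, for a standard bivariate normal pair $(X,Y)$ with correlation $\rho\ge0$ and any $F\ge0$,

$$\|\mathbb E\{F(Y)\mid X\}\|_q\ge\|F(Y)\|_p\qquad\text{if } q<p<1\text{ and }\rho^2\le\frac{1-p}{1-q}.$$

The centered and standardized sums of $m$ and $w$ observations have $\rho^2=m/w\le(1-s)/(1+s)$. Take $p=s$ and $q=-s$.

**Several sensors.** Suppose (4.1) holds for each sensor separately, and argue by induction on their number. Write $A_w=A^{(1)}A'$, where $A^{(1)}$ acts on the first sensor and $A'$ on the others. Let $\|\cdot\|^{(1)}_q$ denote the norm in the first sensor alone, and put $H=\|F\|^{(1)}_s$.

Averages and partial norms preserve regularity. For fixed data at the other sensors,

$$\|A^{(1)}A'F\|^{(1)}_{-s}\ge\|A'F\|^{(1)}_s\ge A'H.$$

The last step is the reverse Minkowski inequality for $0<s<1$. Now take the norm of order $-s$ over the other sensors. The induction hypothesis gives

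$$\|A_wF\|_{-s}\ge\|A'H\|_{-s}\ge\|H\|_s=\|F\|_s.$$

**One Poisson sensor.** Let its mean under $\theta$ be $\nu$. Replace it by $M$ Bernoulli sensors with success probability $\nu/M$, and evaluate $F$ at their total count. The cases already proved give

$$\mathbb E(A_wF)^{-s}\;\mathbb EF^s\le1.$$

By Jensen's inequality this remains true if $A_w$ conditions only on the grand total. As $M\to\infty$ the totals converge to Poisson variables. The hypergeometric law of the first total given the second converges to the required binomial law. Fatou's lemma, applied to both factors, gives (4.1) for the Poisson sensor. The preceding induction now covers every network. ∎

### 4.2. Average run length when there is no change

For fixed $j$, the sequence $A_wL_j$, $w\ge m_j$, is a reversed martingale with mean one under $\mathbb P^\infty$. Indeed, $A_wL_j$ is the conditional expectation of $L_j$ given the summaries at time $w$ and all later observations, and these σ-fields decrease. By the maximal inequality, a given pair $(j,k)$ in (3.1) raises an alarm with probability at most $e^{-a_j}$.

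There are at most $2\gamma/h_j+1\le3b_je^{b_j}$ starting points $k<2\gamma$. Consequently

$$\mathbb P^\infty\{T_d\le2\gamma\}\le\sum_{j\ge1}\frac{3}{10j^2}<\frac12 ,$$

and $\mathbb E^\infty T_d\ge\gamma$. This is the first assertion of Theorem 1.

### 4.3. Expected detection delay

Fix $\theta$ with $b=b(d(\theta))\ge\lambda$, and let $j=\lfloor b^2\rfloor$. Then $\max(b-1/b,\,b/2)\le b_j\le b$. Hence $\theta\in\Theta_j$ and $u_j\le d(\theta)e^{1/b}$. Put $\eta=480\sqrt{\lambda/b_j}$.

Consider a starting point $k\ge\kappa$ and a length $m_j<w\le2m_j$. Let $s$ be the exponent of Lemma 4.1. Markov's inequality, (4.1) and (3.2) give

$$\mathbb P^\kappa_\theta\{Z_j(k,k+w)<a_j\}\le e^{sa_j}\|A_wL_j\|_{-s}^{-s}\le e^{sa_j}\|L_j\|_0^{-s}\le\exp\Big(-\frac{w-m_j}{\eta m_j}\Big). \tag{4.5}$$

Divide the time after $\kappa$ into trials. In each trial we wait for the next multiple $k$ of $h_j$. We then observe until $Z_j(k,\cdot)$ reaches $a_j$ or $2m_j$ vectors have been used. By (4.5), conditionally on the past, the expected length of a trial is at most

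$$h_j-1+m_j+\sum_{i\ge0}e^{-i/(\eta m_j)}\le u_j/b_j+(1+\eta)m_j+1.$$

A trial fails with conditional probability at most $e^{-1/\eta}$. The expected number of trials is therefore at most $(1-e^{-1/\eta})^{-1}\le1+\eta$, and

$$\bar D(T_d,\theta)\le(1+\eta)\{u_j/b_j+(1+\eta)m_j+1\}.$$

With $\varepsilon=\varepsilon(d(\theta))\le1$, we have

$$\eta\le C\varepsilon,\qquad u_j/b_j\le C\varepsilon\, d(\theta),\qquad m_j\le(1+C\varepsilon)d(\theta)+1.$$

Since $d(\theta)\ge1$, Theorem 1 follows. ∎

### 4.4. Lower bound for an arbitrary stopping rule

We now prove Theorem 2. If $\mathbb E^\infty T\ge\gamma$, then for every integer $w\ge1$ there is a $\kappa$ with $\mathbb P^\infty\{T>\kappa\}>0$ and

$$\mathbb P^\infty\{T\le\kappa+w\mid T>\kappa\}\le w/\gamma \tag{4.6}$$

(Lai [12, 13]). This is trivial for $w\ge\gamma$. If it failed for some $w<\gamma$, we would have $\mathbb E^\infty T<w\sum_{i\ge0}(1-w/\gamma)^i=\gamma$.

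For a constant $C_2$ chosen below, define

$$d(\theta)=\lfloor D_\theta\{1+C_2\varepsilon(D_\theta)\}\rfloor+2\qquad\text{if } b(D_\theta)\ge C_0\lambda,$$

and $d(\theta)=\infty$ otherwise. Fix $m$ and a finitely supported prior $\pi$ on $\{d\le m\}$. We must show that $K_m(\pi)\ge\log(\gamma/m)$.

Let $D$ be the largest value of $D_\theta$ on the support of $\pi$. Put $b=b(D)$ and $\varepsilon=\varepsilon(D)$, so that

$$m\ge\lfloor(1+C_2\varepsilon)D\rfloor+2,\qquad \lambda/\varepsilon=\varepsilon b.$$

By taking $C_0$ large we may assume that $\varepsilon$ is small, in particular $\varepsilon\le1/3$. Let $w=\lceil(1+3\varepsilon)D\rceil\le3D$, and choose $\kappa$ as in (4.6).

**Tests obtained from the rule.** For $i\ge0$ put

$$t_i=\{1+(2-i)\varepsilon\}D,\qquad \beta_\theta(i)=\mathbb P^\kappa_\theta\{T-\kappa\le t_i\mid T>\kappa\}.$$

For $\theta$ in the support of $\pi$,

$$2\varepsilon D\le\mathbb E^\kappa_\theta\{(t_0-(T-\kappa))^+\mid T>\kappa\}\le\varepsilon D\sum_{i\ge0}\beta_\theta(i).$$

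Hence there is an index $i(\theta)$ with $\beta_\theta(i(\theta))\ge2^{-i(\theta)}$. It belongs to $\mathcal I=\{i:t_i\ge1\}$, and $|\mathcal I|\le2/\varepsilon$.

For $i\in\mathcal I$, let $\psi_i$ be the conditional probability that $T\le\kappa+t_i$, given $T>\kappa$ and the next $\lfloor t_i\rfloor$ observation vectors. As a function of those vectors it does not depend on $\theta$. It satisfies

$$0\le\psi_i\le1,\qquad \mathbb E^\infty\psi_i\le3e^{-b},\qquad \mathbb E_\theta\psi_i=\beta_\theta(i).$$

**Information obtained from the tests.** Let $F_i=L_{\pi,\lfloor t_i\rfloor}$. Its exponent in Lemma 4.1, for the window $w$, satisfies $s_i\ge(i+1)\varepsilon/(480\lambda)$. For any $s>0$, Hölder's inequality gives

$$\mathbb E_\theta\psi_i\le\mathbb E_\theta\psi_i^{s/(1+s)}\le(\mathbb E_\theta F_i^s)^{1/(1+s)}\{\mathbb E_\theta(\psi_i/F_i)\}^{s/(1+s)}.$$

Take $i=i(\theta)$ and $s=s_i$. By Lemma 4.1,

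$$\begin{aligned}\mathbb E_\theta\log A_wF_i\ge\log\|F_i\|_{s_i}&\ge(1+s_i^{-1})\log\beta_\theta(i)-\log\mathbb E_\theta(\psi_i/F_i)\\ &\ge-960\,\varepsilon b-\log\mathbb E_\theta(\psi_i/F_i).\end{aligned} \tag{4.7}$$

Since $F_i$ is the likelihood ratio of the $\pi$-mixture, $\sum_\theta\pi(\theta)\mathbb E_\theta(\psi_i/F_i)=\mathbb E^\infty\psi_i$. Jensen's inequality then yields

$$\sum_\theta\pi(\theta)\log\mathbb E_\theta\big(\psi_{i(\theta)}/F_{i(\theta)}\big)\le\log\sum_{i\in\mathcal I}\mathbb E^\infty\psi_i\le-b+\log(3|\mathcal I|). \tag{4.8}$$

Apply Lemma 2.1(ii) to $|\mathcal I|^{-1}\sum_iA_wF_i$, keeping for each $\theta$ only the term $i(\theta)$. From (4.7) and (4.8),

$$K_w(\pi)\ge b-960\,\varepsilon b-\log(3|\mathcal I|^2)\ge(1-C_1\varepsilon)b.$$

The last step uses $1/\varepsilon\le\varepsilon b$.

Choose $C_0$ so that $C_1\varepsilon\le1/2$, and put $w'=\lceil w/(1-C_1\varepsilon)\rceil$. Lemma 2.1(i) gives $K_{w'}(\pi)\ge b$. With $C_2=3+6C_1$ we have $w'<(1+C_2\varepsilon)D+2$, so $w'\le m$. Thus $K_m(\pi)\ge b\ge\log(\gamma/m)$, and $d$ is feasible. ∎

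### 4.5. Accuracy of the approximation

**The order $b^{-1/2}$ cannot be improved.** Take normal sensors numbered $0,\dots,M$ and a large integer $m_0$. Let $\gamma=m_0e^{m_0/2}$. The mean of sensor $0$ changes to $1$. The mean of one unknown other sensor changes to $a$, where $a^2=2\log M/(m_0-\frac12)$.

Let $\Lambda$ be the likelihood ratio at that other sensor. The uniform prior and Jensen's inequality give

$$m/2\le J_\Theta(m)\le m/2+\mathbb E_\theta\log(1+\Lambda/M).$$

For $m<m_0$ the last term tends to zero as $M\to\infty$. Indeed, $\log(\Lambda/M)$ is normal, with negative mean of order $\log M$ and variance of order $\log M$. For large $M$ we therefore have $m^*=m_0$ and $b=m_0/2$.

Run a CUSUM rule with threshold $\log(8\gamma)$ at sensor $0$. Stop also when, at some other sensor, the standardized sum of the last $m_0$ observations exceeds $\sqrt{2\log M}$. The probability of a false alarm by time $2\gamma$ is at most $1/4+o(1)$ as $M\to\infty$, so the ARL is at least $\gamma$.

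The second rule stops within $m_0$ observations of the change with probability tending to one. The CUSUM rule stops within $m_0-\sqrt{m_0}$ observations with probability at least $\Phi(-1/2)-o(1)$ as $m_0\to\infty$, where $\Phi$ is the normal distribution function. Taking $m_0$ large and then $M$ large gives

$$D^*\le m_0-0.3\sqrt{m_0}\le m^*(1-0.2\,b^{-1/2}).$$

**The condition $\lambda=o(b)$ is needed.** Take one Bernoulli sensor whose success probability changes from $qe^{-\lambda}$ to $q$. Fix an integer $k\ge0$, put $\gamma=q^{-1}e^{(k+1/2)\lambda}$, and let $\lambda\to\infty$ and $q\to0$. Then

$$J_\Theta(m)\sim mq\lambda,\qquad m^*\sim(k+\tfrac12)/q,\qquad b/\lambda\to k+\tfrac12.$$

Use (4.6) with $w=\lceil B/q\rceil$ for a fixed $B$. Until $k+1$ successes have occurred after $\kappa$, the likelihood ratio is at most $e^{k\lambda}$. The conditional probability under the change of stopping before then, and within $w$ observations, is at most $e^{k\lambda}w/\gamma\to0$.

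Letting $B\to\infty$ gives $\liminf qD^*\ge k+1$. Hence $\liminf D^*/m^*\ge1+1/(2k+1)$. No fixed lower bound on $b/\lambda$ makes the formula asymptotically exact.

## 5. Unstructured problems and combined procedures

**An unknown subset of sensors.** Suppose the sensors are identical, an affected sensor has a specified post-change law, and at least $N_1\ge1$ sensors are affected. Assume $p=N_1/N\le1/2$. With $\Lambda_n$ the likelihood ratio of $m$ observations at sensor $n$, put

$$R_n=1-p+p\Lambda_n,\qquad Z=\sum_n\log R_n,\qquad I(m)=N\,\mathbb E^\infty\{R_1\log R_1\}.$$

Here $Z$ is the mixture log likelihood ratio of [23]. We claim that

$$I(m)\le J_\Theta(m)\le(1+3N_1^{-1/2})I(m)+\log2. \tag{5.1}$$

If the affected set is $\mathcal N$, then $\mathbb E_\theta Z=I(m)+(|\mathcal N|-N_1)\delta$, where $p\delta=\mathbb E^\infty\{(R_1-1)\log R_1\}\ge0$. Lemma 2.1(ii) gives the lower bound.

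For $x\ge1/2$ we have $(x-1)\log x\le3(x\log x-x+1)$, by comparison of second derivatives. Hence $N_1\delta\le3I(m)$. Let each sensor be affected independently with probability $p$, and condition on $|\mathcal N|\ge N_1$. This event has probability at least $1/2$, since an integer binomial mean is a median [11]. The resulting prior has $L_{\pi,m}\le2e^Z$, and under it the mean of $|\mathcal N|-N_1$ is at most $\sqrt{N_1}$. The upper bound follows.

The ratio $I(m)/m$ is nondecreasing by Lemma 2.1(i). Therefore, whenever $N_1$, $m^*$ and $b/\lambda$ tend to infinity,

$$D^*\sim\min\{m:I(m)\ge\log(\gamma/m)\}.$$

No other relation among $N$, $p$ and $\gamma$ is needed. Xie and Siegmund [23] observed empirically that equating the mean of their statistic to its threshold approximates its delay well. Applied to the mixture likelihood ratio itself, that recipe gives the best delay of any rule.

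**Subnetworks.** Suppose the sensors form disjoint subnetworks and $\Theta=\Theta^{(1)}\times\dots\times\Theta^{(r)}$. Then

$$J_\Theta(m)=\sum_iJ_{\Theta^{(i)}}(m).$$

Product priors give one inequality, and Lemma 2.1(ii) with $F=\prod_iL_{\Theta^{(i)},m}$ gives the other. This $F$ can replace $L_{\Theta,m}$ in the minimax procedure, and $A_wF$ factors in the same way. Thus the upper bound in (1.1) is attained when each subnetwork reports one number per window and the center adds them, however large $r$ may be.

**Parallel procedures.** For any sets of changes $\Theta^{(1)},\dots,\Theta^{(r)}$ on the whole network, averaging the functions $L_{\Theta^{(i)},m}$ gives

$$\min_iJ_{\Theta^{(i)}}(m)-\log r\le J_{\cup_i\Theta^{(i)}}(m)\le\min_iJ_{\Theta^{(i)}}(m). \tag{5.2}$$

Guarding against $e^{o(b)}$ competing structures therefore costs nothing to first order. For a fixed finite $\Theta$, (5.2) reduces Theorem 3(i) to the classical formula.

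## 6. Structured problems with a misspecified profile

Let all sensors be normal, and let the unit vectors $\alpha_1,\dots,\alpha_M$ be the hypothesized profiles. For $\Delta>0$ and $0\le c\le1$ consider

$$\Theta=\{\mu:\ |\mu|\ge\Delta,\ \max_z\langle\mu,\alpha_z\rangle\ge c\Delta\}.$$

Some profile captures part of the signal, and the remainder is arbitrary. It might come from additional sources, a wrong shape or misplaced sensors.

**Theorem 4.** *Let $b=b(m^*)$. Suppose that $N$, $m^*$ and $b$ tend to infinity and that $\log M=o(b)$. Then, uniformly in $c$ and the profiles, $D^*\sim x/\Delta^2$, where $x>0$ solves*

$$x-N\log\{1+(1-c^2)x/N\}=2b. \tag{6.1}$$

*Proof.* Let $2H(x)$ denote the left side of (6.1). For a given $m$, put $v=m\Delta^2$, $\tau=(1-c^2)v/N$ and $\xi=\sqrt m\,\mu$. The vector of standardized sums has law $N(\xi,I)$.

Let $G_z$ be the density of $N(c\sqrt v\,\alpha_z,(1+\tau)I)$ with respect to $N(0,I)$. Then

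$$\mathbb E_\mu\log G_z=H(v)+\frac{\tau(|\xi|^2-v)}{2(1+\tau)}+\frac{c\sqrt v\,(\langle\xi,\alpha_z\rangle-c\sqrt v)}{1+\tau}. \tag{6.2}$$

For $\mu\in\Theta$ and a suitable $z$, the last two terms are nonnegative. Lemma 2.1(ii), applied to the average of the $G_z$, gives $J_\Theta(m)\ge H(v)-\log M$.

For an upper bound, take $\xi=c\sqrt v\,\alpha_1+\sqrt\tau\,W$. Here $W$ is standard normal, conditioned on $\langle W,\alpha_1\rangle\ge0$ and $|W|^2\ge N$. The corresponding prior for $\mu$ is carried by $\Theta$. The conditioning event has probability bounded below by an absolute constant, so the mixture likelihood ratio is at most $CG_1$. By (6.2),

$$J_\Theta(m)\le H(v)+C\Big(1+c\sqrt{v\tau}+\frac{\tau^2\sqrt N}{1+\tau}\Big).$$

We have $H(v)\ge c^2v/2+N\tau^2/\{4(1+\tau)\}$, and hence $\tau\le1+4H(v)/N$. Thus

$$J_\Theta(m)\le H(v)+C\{1+\sqrt{H(v)}+H(v)/\sqrt N\}.$$

These bounds imply $H(m^*\Delta^2)\ge b(1-o(1))$ and $H((m^*-1)\Delta^2)\le b(1+o(1))$. Since $H$ is increasing and convex with $H(0)=0$, we obtain $m^*\Delta^2\sim x$. Now apply Theorem 3(i). ∎

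Xie and Siegmund suggested running a structured and an unstructured rule in parallel. Under the same asymptotic conditions, a rule that uses only the profile constraint guarantees the delay $x_s/\Delta^2$, where $x_s=2b/c^2$. A rule that uses only $|\mu|\ge\Delta$ guarantees $x_u/\Delta^2$, where $x_u$ solves (6.1) with $c=0$. Running both guarantees the smaller value, to first order.

**Proposition 6.1.** *Let $\varphi=(1+\sqrt5)/2$. Then $x\le\min(x_s,x_u)\le\varphi x$, and $\varphi$ cannot be replaced by a smaller constant.*

*Proof.* The first inequality is immediate from (6.1). Put $g(y)=y-\log(1+y)$, $r=c^2x/N$ and $y=(1-c^2)x/N$, so that $2b/N=r+g(y)$.

If $r\ge\varphi g(y)$, then $2b/N\le\varphi r$, and so $x_s\le\varphi x$. Otherwise it suffices to show that $g(\varphi y+\varphi r)\ge r+g(y)$. By convexity,

$$g(\varphi y+\varphi r)\ge g(\varphi y)+\frac{\varphi^2ry}{1+\varphi y}.$$

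For $y\ge1$ the claim follows at once, since $\varphi^2=1+\varphi$. For $y<1$ use $g(\varphi y)\ge\varphi^2g(y)/(1+\varphi y)$. The right side then exceeds $r+g(y)$ by at least

$$\frac{\{\varphi g(y)-r\}(1-y)}{1+\varphi y}\ge0.$$

Finally, if $r=\varphi g(y)$ and $y\to0$, then $x_s/x=\varphi$ and $x_u/x\to\varphi$. ∎

In this formulation the parallel guarantee can exceed the optimal delay by about 62 percent, and by no more. The statistic $\log G_z$ removes the loss by adding the two kinds of evidence.

## 7. Discussion

For the sensors of Section 2, and for changes with $b/\lambda$ large, the design of a sequential procedure reduces to the fixed sample condition (2.1). Sparsity, geometry and protection against a wrong model enter only through the least information of a mixture. The mixture idea of [23], with suitable priors and averaging over subsamples, loses nothing to first order against any competing rule.

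The results have several limitations. The constants are large, and numerical thresholds would still be set by approximation or simulation. The additive errors matter when the delay is only a few observations. The least favorable mixture may also be hard to compute, although any regular statistic with pre-change mean at most one that satisfies (3.2) can be used in its place.

The distributional assumptions enter essentially only through Lemma 4.1. It would be useful to prove that inequality for other families with unbounded likelihood ratios, such as changes of scale. The second example of Section 4.5 shows that some restriction is unavoidable.
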